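# Off-policy Evaluation in Arbitrarily Inhomogeneous Environments: An Additivity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation (OPE) from $N$ trajectories of length $T$ when a latent factor may take a different, unrestricted value for every individual at every time. We assume geometric mixing and a known, positive behavior policy. For finite observation and action spaces and additive reward shocks, we classify all linear models of latent effects on the transition function that contain the additive model. If the effects are additive along the target policy, the minimax rate is $(NT)^{-1/2}$ for all $N$ and $T$. Otherwise, for every $\alpha>0$, there are a behavior policy and a mixing constant under which the minimax error eventually exceeds $(NT)^{-\alpha}$, provided $T$ is at least a multiple of $\log(NT)$. For deterministic targets, this failure occurs under every behavior policy once mixing is slow enough. For fully additive models on general observation spaces, we give a doubly robust estimator that attains the parametric rate up to logarithms under a realizability condition.

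## 1 Introduction

Off-policy evaluation estimates the value of a target policy from data generated by a different behavior policy. In a homogeneous Markov decision process (MDP), this can be done at the parametric rate over long horizons (Liu et al., 2018; Kallus and Uehara, 2022). In a general partially observable MDP it cannot: the minimax exponent deteriorates with the mixing time and the overlap (Hu and Wager, 2023). Applications such as mobile health lie between these cases. Their dynamics are Markov given latent factors that the treatment does not affect, but those factors differ across people and change over time.

***Motivation.*** Bian, Shi, Qi and Wang (2023) initiated OPE in such doubly inhomogeneous environments. Their analysis uses two structural assumptions. The latent factors are *two-way*, with one factor per individual and one per period. They also enter the transition function *additively*. Their Remark 2 describes evaluation with factors that vary in both indices as extremely challenging, and their Section 3.2 proposes relaxations of additivity. This raises the question of which structure makes accurate evaluation possible when the factors themselves are unrestricted.

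Earlier work addresses particular models. Yu et al. (2024) allow non-additive two-way factors and bound the evaluation error in terms of assumed errors in the estimated factors and transitions. Johari et al. (2025), building on Farias et al. (2022), allow general nonstationarity and accept a bias. Greenewald et al. (2017) and Krishnamurthy et al. (2018) allow arbitrary additive reward shocks in bandits, where actions have no carryover. The lower bounds of Hu and Wager (2023) and Jajoo (2026) concern partially observable MDPs without such structural restrictions. We know of no earlier necessary and sufficient condition.

***Challenges.*** With $NT$ latent values and $NT$ transitions, the factors cannot be estimated consistently. They can also confound the relation between consecutive observations, so Bellman regressions need not be consistent. A converse faces a different difficulty. It must apply to every non-additive structure, including those in which each latent value has an unbiased estimator from the transition that it affects.

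***Contributions.*** Throughout, the behavior policy is known and positive, and the dynamics mix geometrically.

First, we show that the two-way assumption can be dropped. On finite spaces, if the factors act additively along the target policy, then the average, individual-specific and time-specific values are estimable at rates $(NT)^{-1/2}$, $T^{-1/2}$ and $N^{-1/2}$ (Theorem 1). Under full additivity and realizability, the same rates hold up to logarithms on general spaces (Theorem 2).

Second, our main result shows that additivity along the target policy cannot be weakened. On finite spaces, every linear extension of the additive transition model that violates it loses every fixed polynomial rate, for some behavior policy and mixing constant (Theorem 3). This holds even when the latent factor is binary and both possible transition functions are known.

Third, we quantify the loss for deterministic targets under any fixed behavior policy (Theorem 4). Suppose the spaces are finite, all transition probabilities are at least $1/H$, $H$ is large, $NT\ge H^2$ and $T\ge H\log(NT)$. The exponent of the minimax rate in $NT$ is then as follows.

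| Latent factors interact with | Constant treatment rule | Personalized rule |
|---|---|---|
| nothing | $1/2$ | $1/2$ |
| the action | $1/2$ | $O(H^{-1/4})$ |
| the observation | $\Theta(1/H)$ | $\Theta(1/H)$ |

***Organization.*** Section 2 sets out the model. Sections 3 and 4 construct the estimators, and Section 5 states the theorems. Appendix A proves the upper bounds and Appendix B proves the converse.

## 2 Arbitrarily Inhomogeneous Decision Processes

***Data.*** We observe $(O_{i,t},A_{i,t},R_{i,t})$ for $i\le N$ and $t\le T$. Observations lie in $\mathcal O$, actions lie in a finite set $\mathcal A$, and rewards lie in $[0,1]$. Both spaces have at least two elements. Put $n=NT$ and $X_{i,t}=(O_{i,t},A_{i,t})$. When $\mathcal O$ is finite, we write $\mathcal O=\{0,\dots,S-1\}$.

***Model.*** We condition on all latent factors. The trajectories are then independent, with arbitrary initial distributions. Given the past, the law of $(O_{i,t+1},R_{i,t})$ depends only on $X_{i,t}$ and $(i,t)$. Let $P_{i,t}(\cdot|x)$ be the law of the next observation and $r_{i,t}(x)$ the mean reward. Two assumptions are maintained throughout.

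**Assumption 1 (Overlap).** Actions are drawn from a known policy $b(a|o)\ge\beta>0$.

**Assumption 2 (Mixing).** For a known $H>1$ and $\gamma=1-1/H$, we have $\|P_{i,t}(\cdot|x)-P_{i,t}(\cdot|x')\|_{\rm TV}\le\gamma$ for all $i,t,x,x'$.

Let $\pi(a|o)$ be the target policy, and put $\rho_{i,t}=\pi(A_{i,t}|O_{i,t})/b(A_{i,t}|O_{i,t})$. A superscript denotes averaging over the action. For example, $P^\pi_{i,t}(\cdot|o)=\sum_a\pi(a|o)P_{i,t}(\cdot|o,a)$.

Take $P=P_{1,1}$ and $r=r_{1,1}$ as the unknown main effects. The environment is *additive* if
$$P_{i,t}(\cdot|x)=P(\cdot|x)+q_{i,t},\qquad r_{i,t}(x)=r(x)+c_{i,t}\tag{2.1}$$
for some signed measures $q_{i,t}$ and constants $c_{i,t}$. It is *$\pi$-additive* if it satisfies the weaker condition
$$P^\pi_{i,t}(\cdot|o)=P^\pi(\cdot|o)+q_{i,t},\qquad r^\pi_{i,t}(o)=r^\pi(o)+c_{i,t}.\tag{2.2}$$

**Remark 1.** The mixture model of Bian et al. satisfies (2.1), with $(q_{i,t},c_{i,t})$ the sum of an individual term and a time term. It satisfies Assumption 2 whenever the mixing weight of its main effect is at most $\gamma$. We place no restriction on how the shocks vary with $(i,t)$.

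***Estimands.*** Let $\eta_{i,t}=\mathbb E^\pi(R_{i,t})$. For deterministic weights $\omega$, define
$$\eta(\omega)=\sum_{i,t}\omega_{i,t}\eta_{i,t}.$$
Uniform weights on all cells give the average value $\eta$. Uniform weights on one individual or one period give the individual-specific and time-specific values. The corresponding norms $\|\omega\|_2$ are $(NT)^{-1/2}$, $T^{-1/2}$ and $N^{-1/2}$.

## 3 OPE under Additivity along the Target Policy

In this section, $\mathcal O$ is finite and (2.2) holds. We estimate carryover effects at a bounded number of short lags and extrapolate them, following the classical idea of Prony and of Ho and Kalman (1966).

***Carryover sequences.*** For $1\le j\le k<T$, define
$$\widehat y_k(j)=\sum_i\sum_{t\le T-k}\omega_{i,t+k}\,(\rho_{i,t}-1)\rho_{i,t+1}\cdots\rho_{i,t+j}R_{i,t+j}.$$
Let $\mathcal E_s$ be the set of real sequences $u(1),u(2),\dots$ that satisfy a real linear recurrence of order $s$ whose characteristic roots have modulus at most $\gamma$.

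**Proposition 1.** *For each $k$, there is a sequence $y_k\in\mathcal E_{S-1}$ with $\mathbb E\widehat y_k(j)=y_k(j)$ for $j\le k$. Moreover,*
$$\eta(\omega)=\mathbb E\sum_{i,t}\omega_{i,t}\rho_{i,t}R_{i,t}+\sum_{k=1}^{T-1}y_k(k).$$

***Estimator.*** Put $J=2S-2$. For $k\le J$, set $\widetilde y_k=\widehat y_k(k)$. For $k>J$, choose $u\in\mathcal E_{S-1}$ to minimize $\max_{j\le J}|u(j)-\widehat y_k(j)|$, and set $\widetilde y_k=u(k)$. A minimizer exists because the recurrence coefficients range over a compact set and the criterion is coercive in the initial values. The estimator is
$$\widehat\eta(\omega)=\sum_{i,t}\omega_{i,t}\rho_{i,t}R_{i,t}+\sum_{k=1}^{T-1}\widetilde y_k.\tag{3.1}$$
It never multiplies more than $2S-1$ importance ratios, whatever the sample size.

## 4 Doubly Robust OPE under Full Additivity

Now let $\mathcal O$ be general and assume (2.1). We remove the effects of past actions from each reward, as in the structural nested models of Robins (2004). Randomized actions then serve as instruments.

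***Estimating function.*** Let $\omega\ge0$ sum to one. Put $\ell=\lceil H\log(3n)\rceil$ and $\ell_t=\min(\ell,t-1)$. For functions $f_0,\dots,f_\ell$ on $\mathcal O\times\mathcal A$ and $w_0,\dots,w_\ell$ on $\mathcal O$, define
$$U_{i,t,k}(f)=R_{i,t}-\sum_{j=0}^k\{f_j(X_{i,t-j})-f_j^\pi(O_{i,t-j})\},$$
$$\Gamma(f,w)=\sum_{i,t}\omega_{i,t}\Big\{U_{i,t,\ell_t}(f)+\sum_{k=0}^{\ell_t}w_k(O_{i,t-k})(\rho_{i,t-k}-1)U_{i,t,k}(f)\Big\}.$$

***Nuisance functions.*** The lagged Q-functions are $Q_0=r$ and $Q_k=PQ_{k-1}^\pi$.

For the cell $(i,t)$, the *hybrid regime* follows $b$ before time $t-\ell_t$ and $\pi$ from then on. Let $\widetilde\eta(\omega)$ be the weighted sum of expected rewards under these regimes. Assumption 2 gives $|\widetilde\eta(\omega)-\eta(\omega)|\le\gamma^\ell$.

Let $\nu_k$ be the sum, over $i$ and $t>k$, of $\omega_{i,t}$ times the behavior law of $O_{i,t-k}$. Define $\widetilde\nu_k$ in the same way using the hybrid regime of each $(i,t)$. Put $w_k^*=d\widetilde\nu_k/d\nu_k$, with $w_k^*=0$ if $\nu_k=0$.

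**Proposition 2.** *For all bounded $f$ and $w$, we have $\mathbb E\Gamma(Q,w)=\mathbb E\Gamma(f,w^*)=\widetilde\eta(\omega)$.*

Only pooled density ratios appear here. The ratio for a single cell is never needed.

***Estimator.*** Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal O$ with kernel $\kappa(o,o)\le1$. Given $B_1,B_2\ge1$, let $f$ and $w$ range over the sets
$$\sum_a\|f_k(\cdot,a)\|_{\mathcal H}^2\le B_1^2,\qquad\|w_k\|_{\mathcal H}\le B_2,\qquad0\le k\le\ell.\tag{4.1}$$
Using the saddle-point device of Jiang and Huang (2020), set
$$\widehat\eta_{\rm DR}(\omega)=\sup_w\inf_f\Gamma(f,w).$$

## 5 Theoretical Results

***Summary.*** Theorems 1 and 2 give convergence rates. Theorem 3 gives the dichotomy, and Theorem 4 quantifies it. Only Theorem 2 uses the next assumption.

**Assumption 3 (Realizability).** The functions $Q$ and $w^*$ satisfy (4.1).

For finite $\mathcal O$, this holds with the identity kernel, $B_1=\sqrt{S|\mathcal A|}$ and $B_2=\sqrt S\max_k\|w_k^*\|_\infty$.

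For $\mathcal O=[0,1]^d$, take a Sobolev space of integer order $p>d/2$. Suppose the mean rewards, initial densities and transition densities have uniformly bounded derivatives up to order $p$ in each observation argument. Suppose also that these densities are uniformly bounded below. Then $Q_k$ has bounded derivatives by differentiation under the integral. So does $w_k^*$, which is a ratio of mixtures of such densities. Hence Assumption 3 holds with radii independent of $N$ and $T$.

***Results.***

**Theorem 1 (Rates under $\pi$-additivity).** *Suppose $\mathcal O$ is finite and (2.2) holds. For all $N,T\ge1$ and all weights $\omega$,*
$$\big[\mathbb E\{\widehat\eta(\omega)-\eta(\omega)\}^2\big]^{1/2}\le C(S,\beta)\,H^{2S}\|\omega\|_2 .$$
*Every estimator has mean absolute error at least $\|\omega\|_2/16$ in some additive environment with uniform transitions.*

This bound needs no coverage condition on the observations, but its constant is exponential in $S$. The next bound is polynomial in all of its parameters.

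**Theorem 2 (Rates under additivity).** *Suppose (2.1) and Assumption 3 hold, and $\omega\ge0$ sums to one. For an absolute constant $C$ and all $N,T\ge1$,*
$$\big[\mathbb E\{\widehat\eta_{\rm DR}(\omega)-\eta(\omega)\}^2\big]^{1/2}\le C\beta^{-1}B_1B_2\{H\log(3n)\}^{5/2}\|\omega\|_2 .$$

**Remark 2.** By Theorem 1, a single $\eta_{i,t}$ is not consistently estimable under unrestricted shocks. This is where two-way structure helps. In the model of Bian et al., with main-effect weight at most $\gamma$, iterating the transition equation gives $\eta_{i,t}=a_i+a_t'+O(\gamma^{t-1})$. Suppose $t>\ell$ and $T\ge2\ell$. Then $\eta_{i,t}$ equals its row mean plus its column mean minus the grand mean, up to $O(1/n)$, where time averages run over periods after $\ell$. Estimating these three means gives the rate $\min(N,T)^{-1/2}$, up to logarithms in the case of Theorem 2.

We now let $\mathcal O$ be finite and turn to necessity. A *structure* is a linear space $\mathcal L$ of arrays $\Delta(o'|o,a)$ with $\sum_{o'}\Delta(o'|o,a)=0$. We require it to contain all such arrays that do not depend on $(o,a)$. Thus a structure is any linear extension of the additive model. We call $\mathcal L$ *$\pi$-additive* if $\Delta^\pi$ has identical rows for every $\Delta\in\mathcal L$. This can be checked on a basis.

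For $H\ge S$, let $\mathcal M(\mathcal L,H)$ contain all environments satisfying
$$P_{i,t}-P\in\mathcal L,\qquad P_{i,t}(o'|x)\ge1/H,\qquad r_{i,t}=r+c_{i,t}.$$
The middle condition implies Assumption 2. It also gives every observation probability at least $1/H$ after the first period, so no lower bound below comes from an unvisited state. The minimax risk is
$$\mathfrak R=\inf_{\widehat\eta}\ \sup_{\mathcal M(\mathcal L,H)}\mathbb E|\widehat\eta-\eta| .$$

**Theorem 3 (Dichotomy).** *Fix any structure $\mathcal L$ and any target policy $\pi$.*

*(a) If $\mathcal L$ is $\pi$-additive, then for every positive $b$, every $H\ge S$ and all $N,T\ge1$,*
$$n^{-1/2}/16\le\mathfrak R\le C(S,\beta)H^{2S}n^{-1/2}.$$

*(b) Otherwise, for every $\alpha>0$, there are a positive behavior policy $b$ and constants $H,C$ such that $\mathfrak R\ge n^{-\alpha}$ whenever $n\ge C$ and $T\ge C\log n$.*

If $\Delta^\pi$ has identical rows for every deterministic $\pi$, then all rows of $\Delta$ coincide. Hence the additive model is the only structure that gives the parametric rate for all targets, behavior policies and mixing constants.

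For deterministic targets, the behavior policy need not be chosen adversarially. We say that $\mathcal L$ *contains the feature* $\phi(o,a)$ if it contains the array $\phi\otimes q$, with entries $\phi(o,a)q(o')$, for every zero-sum vector $q$.

**Theorem 4 (Deterministic targets).** *Fix a deterministic $\pi$, any positive $b$, and a structure $\mathcal L$ that is not $\pi$-additive. There are positive constants $c,C,H_0$, depending only on $(\pi,b,\mathcal L)$, for which the following hold whenever $H\ge H_0$, $n\ge H^2$ and $T\ge H\log n$.*

*(i) $\mathfrak R\ge n^{-C/\log H}$.*

*(ii) If $\mathcal L$ contains a feature $\phi$ such that $\phi(o,\pi(o))$ is not constant in $o$, then $\mathfrak R\ge cn^{-CH^{-1/4}}$.*

*(iii) If, in addition, $\phi(o,\cdot)$ is constant for some $o$, then $cn^{-C/H}\le\mathfrak R\le Cn^{-c/H}$.*

Part (ii) covers action-dependent shocks with any personalized deterministic rule. There, $\exp(cH^{1/4})$ transitions do not suffice for a fixed small accuracy, although constant rules are estimable at the parametric rate. Part (iii) covers observation-dependent baseline dynamics with homogeneous one-step treatment effects. Its upper bound holds without any structure. That kind of homogeneity therefore improves the exponent by at most a constant factor.

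**Remark 3 (Scope).** The lower bounds are worst-case over main effects and cell-specific factors. They do not exclude better rates in non-additive two-way models with both $N$ and $T$ large. We do not claim that the exponents in (i) and (ii) are sharp. Unlike Bian et al., we use a known behavior policy and do not derive limiting distributions.

## Appendix A. Proofs for the Estimators

Distributions are row vectors, and $e_o$ is the point mass at $o$. Let $W$ be the space of zero-sum row vectors.

### A.1 Two lemmas

**Lemma 1.** *Let $\xi_{i,t}$ be a Hilbert-valued function of the data of individual $i$ at times $t-j,\dots,t$, with $\|\xi_{i,t}\|\le B$. Then*
$$\mathbb E\Big\|\sum_{i,t}\omega_{i,t}(\xi_{i,t}-\mathbb E\xi_{i,t})\Big\|^2\le B^2(2j+5H)\|\omega\|_2^2 .$$

*Proof.* Different individuals are independent. Within a trajectory, the expected inner product of two centered terms is at most $B^2$ in absolute value.

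Suppose $t'-t=j+1+h$ with $h\ge0$. The conditional mean of $\xi_{i,t'}$ given the history through $O_{i,t+1}$ is a function of $O_{i,t+1}$. By Assumption 2, its range has diameter at most $2B\gamma^h$. The expected inner product is then at most $2B^2\gamma^h$ in absolute value.

The matrix of these inner products therefore has absolute row sums at most $B^2(2j+1+4H)$. This bounds its operator norm. ∎

**Lemma 2.** *There are numbers $\Lambda_k$, with $\Lambda_k\ge1$ for $k\le J$ and $\sum_{k\ge1}\Lambda_k\le(2H)^J$, such that every $u\in\mathcal E_J$ satisfies $|u(k)|\le\Lambda_k\max_{j\le J}|u(j)|$.*

*Proof.* Let $\lambda_1,\dots,\lambda_J$ be the characteristic roots. Modulo the characteristic polynomial, Newton interpolation gives
$$z^{k-1}\equiv\sum_{l=0}^{J-1}h_{k-1-l}(\lambda_1,\dots,\lambda_{l+1})\prod_{j\le l}(z-\lambda_j).$$
Here $h_s$ is the complete homogeneous symmetric polynomial of degree $s$, and $h_s=0$ for $s<0$. Substitute the shift operator for $z$, apply both sides to $u$, and evaluate at $1$. This proves the bound with
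$$\Lambda_k=\sum_{l<\min(J,k)}2^l\binom{k-1}{l}\gamma^{k-1-l}.$$
For $k\le J$, the term $l=k-1$ is at least one. Finally, $\sum_k\Lambda_k=\sum_{l<J}2^lH^{l+1}\le(2H)^J$. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

Let $d_{i,t}$ be the behavior law of $O_{i,t}$, and put $x_{i,t}=d_{i,t}(P^\pi_{i,t}-P^b_{i,t})\in W$. Vectors in $W$ annihilate the shocks in (2.2), and $W$ is invariant under $P^\pi$. Hence
$$\mathbb E\{(\rho_{i,t}-1)\rho_{i,t+1}\cdots\rho_{i,t+j}R_{i,t+j}\}=x_{i,t}(P^\pi)^{j-1}r^\pi .$$
For every $j\ge1$, define
$$y_k(j)=\sum_i\sum_{t\le T-k}\omega_{i,t+k}\,x_{i,t}(P^\pi)^{j-1}r^\pi.$$
The operator $P^\pi$ contracts the $(S-1)$-dimensional space $W$ by a factor $\gamma$ in the $\ell_1$ norm. The Cayley–Hamilton theorem therefore gives $y_k\in\mathcal E_{S-1}$. The formula in Proposition 1 follows from $\eta_{i,t}=\mathbb E(\rho_{i,1}\cdots\rho_{i,t}R_{i,t})$ and the identity
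$$\rho_{i,1}\cdots\rho_{i,t}=\rho_{i,t}+\sum_{k=1}^{t-1}(\rho_{i,t-k}-1)\rho_{i,t-k+1}\cdots\rho_{i,t}.$$

For Theorem 1, put $\varepsilon_k=\max_{j\le\min(J,k)}|\widehat y_k(j)-y_k(j)|$. Lemma 1 gives
$$\mathbb E\varepsilon_k^2\le J\beta^{-2J-2}(2J+5H)\|\omega\|_2^2 .$$
For $k>J$, the fitted sequence satisfies $u-y_k\in\mathcal E_J$, and its first $J$ terms differ from those of $y_k$ by at most $2\varepsilon_k$. By Lemma 2, $|\widetilde y_k-y_k(k)|\le2\Lambda_k\varepsilon_k$. This inequality also holds for $k\le J$. Sum over $k$ by Minkowski's inequality, and apply Lemma 1 to the first term of (3.1). This gives the upper bound.

For the lower bound, take uniform transitions and independent Bernoulli rewards with means $1/2\pm\omega_{i,t}/(8\|\omega\|_2)$. The two values of $\eta(\omega)$ differ by $\|\omega\|_2/4$. The Kullback–Leibler divergence is at most $4/15$, so the total variation distance is below $1/2$. We conclude by Le Cam's inequality,
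$$\mathbb E_+|\widehat\eta-a_+|+\mathbb E_-|\widehat\eta-a_-|\ge|a_+-a_-|\,(1-\|\mathbb P_+-\mathbb P_-\|_{\rm TV}),\tag{A.1}$$
which holds for all constants $a_+$ and $a_-$. ∎

### A.3 Proofs of Proposition 2 and Theorem 2

By (2.1) and induction on $k$,
$$\mathbb E\{U_{i,t,k}(Q)\mid X_{i,t-k}\}=Q_k^\pi(O_{i,t-k})+\text{constant}.$$
This holds under any policy for the later actions, with the same constant. The right side does not involve $A_{i,t-k}$, so every term of $\Gamma(Q,w)$ containing $w$ has mean zero. Also, $U_{i,t,\ell_t}(Q)$ has the same mean under the behavior and hybrid regimes. Under the hybrid regime, the subtracted terms have mean zero. Thus $\mathbb E\Gamma(Q,w)=\widetilde\eta(\omega)$.

For general $f$, put $G_0=r-f_0+f_0^\pi$ and $G_k=PG_{k-1}^b-f_k+f_k^\pi$. Under $b$, the same induction gives
$$\mathbb E\{U_{i,t,k}(f)\mid X_{i,t-k}\}=G_k(X_{i,t-k})+\text{constant}.$$
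Therefore
$$\mathbb E\{(\rho_{i,t-k}-1)U_{i,t,k}(f)\mid O_{i,t-k}\}=(G_k^\pi-G_k^b)(O_{i,t-k}),$$
and the function $G_k^\pi-G_k^b$ does not depend on $(i,t)$.

Change the policy from $b$ to $\pi$ at times $t-\ell_t,\dots,t$, one time after another. The change at time $t-k$ increases the mean of $U_{i,t,\ell_t}(f)$ by the integral of $G_k^\pi-G_k^b$ against the hybrid law of $O_{i,t-k}$. After all the changes, this mean equals the hybrid expected reward. Summing with weights gives
$$\widetilde\eta(\omega)=\sum_{i,t}\omega_{i,t}\mathbb EU_{i,t,\ell_t}(f)+\sum_{k\le\ell}\int(G_k^\pi-G_k^b)\,w_k^*\,d\nu_k=\mathbb E\Gamma(f,w^*).$$
This proves Proposition 2.

By Assumption 3,
$$\inf_f\Gamma(f,w^*)\le\widehat\eta_{\rm DR}(\omega)\le\sup_w\Gamma(Q,w).$$
It remains to bound the uniform deviations of two affine processes from their common mean.

The coefficient of $w_k$ in $\Gamma(Q,w)$ is a weighted sum of the vectors $\kappa(O_{i,t-k},\cdot)(\rho_{i,t-k}-1)U_{i,t,k}(Q)$. Since $0\le Q_j\le1$, each has norm at most $(\ell+2)/\beta$.

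The coefficient of $f_j$ in $\Gamma(f,w^*)$ is a weighted sum of vectors in $\mathcal H^{|\mathcal A|}$. The functional $f_j\mapsto f_j(o,a)-f_j^\pi(o)$ has norm at most $\sqrt2$, so each vector has norm at most $\sqrt2\{1+(\ell+1)B_2/\beta\}$.

The summands of both intercepts are $O(\ell B_2/\beta)$. Apply Lemma 1 to each intercept and each of the $\ell+1$ coefficients, using $H\le\ell$. Both uniform deviations have root mean square at most $C\beta^{-1}B_1B_2\ell^{5/2}\|\omega\|_2$. The remaining bias is at most $\gamma^\ell\le1/(3n)\le\|\omega\|_2$. ∎

## Appendix B. Proofs of the Dichotomy

Theorem 3(a) is a special case of Theorem 1. All the constructions below use the known reward $R_{i,t}=\mathbb 1(O_{i,t}=o_*)$ for a suitable state $o_*$.

### B.1 A reduction and an algebraic lemma

Consider kernels whose entries are at least $1/H$ and whose pairwise differences lie in $\mathcal L$. Fix one of them, $\bar P$, and let $\bar\mu$ be the stationary law of $\bar P^\pi$. A *word* is a sequence of $L\le T$ such kernels whose last $m$ entries equal $\bar P$.

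**Lemma 3.** *Let $\Pi_+$ and $\Pi_-$ be distributions on words with the following properties.*

1. *Starting from $\bar\mu$ and following $\pi$, their expected rewards per period differ by at least $\epsilon$.*
2. *Starting from any state and following $b$, their induced data laws, including the terminal observation, are within $1/(2n)$ in total variation.*

*Then $\mathfrak R\ge\epsilon/8-\gamma^m-\sqrt{L/n}$.*

*Proof.* Start every trajectory from $\bar\mu$. Fill it with $\lfloor T/L\rfloor$ independent words from $\Pi_\pm$, and use $\bar P$ in the remaining periods. The total number $M$ of words satisfies $n/(2L)\le M\le n/L$. Coupling the data word by word shows that the two full data laws are within $1/2$ in total variation.

Under $\pi$, every word and every remainder starts within $\gamma^m$ of $\bar\mu$. So $\eta$ is within $\gamma^m$ of a constant plus a sum of $M$ independent variables in $[0,L/n]$. This approximation has standard deviation at most $\sqrt{L/n}$, and its means $a_+$ and $a_-$ differ by at least $\epsilon/2$. Apply (A.1) and the triangle inequality. ∎

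The next lemma shows that, for a generic main effect, a non-additive direction produces interactions of every order.

**Lemma 4.** *Let $D$ be an $S\times S$ matrix with zero row sums whose rows are not all equal. For a positive stochastic matrix $\mathsf P$ with stationary law $\mu$, let $\Psi$ be one of the operators $\mathsf P^g$ or $(I-\mathsf P)^{-1}$ on $W$, where $g\ge1$ is fixed. For either choice, every nonempty open set of positive stochastic matrices contains a $\mathsf P$ such that*
$$v_k=\mu D(\Psi D)^k\quad\text{satisfies}\quad\|v_k\|_1\ge c^{k+1}$$
*for some $c>0$ and all $k\ge0$.*

*Proof.* First regard $v_S$ as a polynomial in a free unit-sum vector $\mu$ and a free operator $\Psi$ on $W$. Choose $\mu$ with $\mu D\ne0$, and $u\in W$ with $uD\ne0$. Choose a linear functional $l$ that vanishes on neither $\mu D$ nor $uD$. For $x\Psi=l(x)u$, we get $v_S=l(\mu D)l(uD)^{S-1}uD\ne0$. The polynomial is therefore nonzero.

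A matrix $\mathsf P$ is determined continuously by $\mu$ and its restriction $B$ to $W$. Both $B\mapsto B^g$ and $B\mapsto(I-B)^{-1}$ are local diffeomorphisms at $B=I/2$. Hence $v_S$ is a nonzero rational function of $(\mu,B)$, and it is nonzero on a dense set.

Finally, the map $x\mapsto x\Psi D$ is invertible on the range of its $S$th power. That range contains $v_S$, which gives the exponential lower bound. ∎

### B.2 Proof of Theorem 3(b)

Let $a(o)$ be a least likely action under $\pi(\cdot|o)$, so that $\pi(a(o)|o)\le1/2$. Choose $\Delta\in\mathcal L$ such that $D=\Delta^\pi$ has unequal rows. After subtracting an additive array and rescaling, we may assume that $\Delta(\cdot|0,a(0))=0$ and that every row has $\ell_1$ norm at most one.

Fix an integer $g\ge\max(10,5/\alpha)$. Use Lemma 4 with $\Psi=\mathsf P^g$ to choose $\mathsf P$ with $\mathsf P(o,0)>1/2$ for all $o$.

*Construction.* For a small $\delta>0$, put $H=\delta^{-g}$ and $b(a|o)=\delta^g$ for $a\ne a(o)$. For $o'\ne0$, set
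$$\bar P(o'|0,a(0))=\delta^g,\qquad\bar P(o'|o,a(o))=2\delta\quad(o\ne0),$$
and put the remaining mass on state $0$. For $a\ne a(o)$, set
$$\bar P(\cdot|o,a)=\frac{\mathsf P(o,\cdot)-\pi(a(o)|o)\bar P(\cdot|o,a(o))}{1-\pi(a(o)|o)}.$$
Then $\bar P^\pi=\mathsf P$. For small $\delta$, the kernels $\bar P$ and $\bar P\pm\delta\Delta$ have entries at least $1/H$.

A word has $k+1$ signed entries $\bar P\pm\delta\Delta$. Consecutive signed entries are separated by $g$ copies of $\bar P$, and the last is followed by $m=\lceil H\log n\rceil$ copies. Let $\Pi_\pm$ be uniform on the sign patterns with product $\pm1$. Path probabilities are multilinear in the kernels. The difference between the two path laws is therefore twice the signed measure obtained by replacing each signed entry with $\delta\Delta$.

*Separation.* The expected total target rewards differ by the $o_*$ coordinate of
$$2\delta^{k+1}v_k\sum_{j<m}\mathsf P^j=2\delta^{k+1}v_k(I-\mathsf P^m)(I-\mathsf P)^{-1}.$$
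Since $\mathsf P$ contracts $W$ by $1/2$, this vector has $\ell_1$ norm at least $2(c\delta)^{k+1}/3$. Choose $o_*$ to index a coordinate of largest absolute value. For small $\delta$, we may take $\epsilon=\delta^{2(k+1)}/L$.

*Indistinguishability.* Under $b$ and $\bar P$, the chain leaves $0$ with probability $O(\delta^g)$. From any other state, it fails to reach $0$ with probability $O(\delta)$. After $g$ steps from any state, the probability that $X\ne(0,a(0))$ is thus at most $C\delta^g$, with $C$ independent of $\delta$. A signed entry contributes nothing at $(0,a(0))$. The total variation distance is consequently at most $(C\delta^g)^k\le\delta^{gk/2}$ for small $\delta$.

Fix such a $\delta$, and take $k=\lceil2\log(2n)/(g\log(1/\delta))\rceil$. The distance is then at most $1/(2n)$. Also, $L=O(\log n)$ and $\epsilon\ge\delta^4(2n)^{-4/g}/L$. Lemma 3 gives $\mathfrak R\ge n^{-5/g}\ge n^{-\alpha}$ for large $n$. ∎

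The hard instance needs only the two known kernels $\bar P\pm\delta\Delta$. To see this, replace each occurrence of $\bar P$ by an independent fair choice between them. The mixture data laws are unchanged, and the original $\eta$ is the conditional mean of the new one. Changing one choice moves $\eta$ by at most $H/n$. By the Efron–Stein inequality, the replacement costs at most $H/\sqrt n$ in the lower bound, which is negligible relative to $\epsilon$.

### B.3 Moment matching

The next lemma uses priors with matching moments, following Lepski, Nemirovski and Spokoiny (1999). Related arguments give lower bounds for population recovery (Polyanskiy, Suresh and Wu, 2017). Write $E_k(F)$ for the error of the best uniform approximation to $F$ on $[-1,1]$ by polynomials of degree at most $k$. We use three classical facts (see Timan, 1963, for the last two).

- **(F1)** For continuous $F$, there are probability measures $\lambda_\pm$ on $[-1,1]$ with equal first $k$ moments and $\int F\,d(\lambda_+-\lambda_-)=2E_k(F)$.
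- **(F2)** For each $z\in\mathbb C$, there is $C_z$ such that $|h(z)|\le C_z^{\deg h}\sup_{[-1,1]}|h|$ for every polynomial $h$.
- **(F3)** For $a>1$, we have $E_k(\theta\mapsto1/(a+\theta))=e^{-k\operatorname{arccosh}a}/(a^2-1)$.

Let $P_\theta=P_0+\theta\delta\Delta$, with $\Delta\in\mathcal L$, be kernels with entries at least $1/H$ for $|\theta|\le1$. Let $F(\theta)$ be the stationary probability of $o_*$ under $P_\theta^\pi$. Define
$$\chi(o)=\sum_{a,o'}b(a|o)\frac{\delta^2\Delta(o'|o,a)^2}{P_0(o'|o,a)}.$$
Suppose that the entries of $\Delta$ are bounded by $K$ and that, for $o\ne0$,
$$\chi(0)\le K\delta^{3/2},\quad\chi(o)\le K\delta,\quad1-P_0^b(0|0)\le K\sqrt\delta,\quad P_0^b(0|o)\ge\beta/2.\tag{B.1}$$
In our constructions, the target chain responds to $\theta$ within about $1/\delta$ steps. Under (B.1), the behavior chain needs at least order $\delta^{-3/2}$ steps to detect it.

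**Lemma 5.** *There are $K',\delta_0>0$, depending only on $(K,S,\beta)$, with the following property. Suppose $\delta\le\delta_0$, $2\le\varrho\le\delta^{-1/4}$, $3m\le T$, and*
$$3n\exp(K'\varrho^2\delta^{3/2}m)\le\varrho^k.\tag{B.2}$$
*Then $\mathfrak R\ge E_k(F)/24-2\gamma^m-\sqrt{3m/n}$.*

*Proof.* Take $\bar P=P_{-1}$ and $L=3m$. Draw $\theta$ from the measure $\lambda_\pm$ of (F1). We consider two designs, $j=1,2$. In design $j$, each of the first $jm$ entries independently equals $P_{\pm1}$ with probability $(1\pm\theta)/2$. The remaining entries equal $\bar P$. Given $\theta$, the first $jm$ transitions follow $P_\theta$.

*Separation.* Let $Y_j(\theta)$ be the expected total target reward in design $j$. Divide the word into three segments of length $m$. The first segments of the two designs agree. The second segment of design 2 contributes $mF(\theta)$, and the third segment of design 1 contributes $mF(-1)$, each up to $m\gamma^m$. The two remaining segments both run $\bar P$, from laws within $2\gamma^m$ of each other. Thus
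$$|Y_2(\theta)-Y_1(\theta)-m\{F(\theta)-F(-1)\}|\le4m\gamma^m.$$
By (F1), at least one design satisfies the first condition of Lemma 3 with $\epsilon=\{E_k(F)-4\gamma^m\}/3$.

*Indistinguishability.* Fix an initial state. Let $Z_\theta$ be the likelihood ratio of the first $jm$ transitions under $P_\theta$ relative to $P_0$. It is a polynomial in $\theta$. For complex $\theta$ with $|\theta|=\varrho$, the quantity $\mathbb E_0|Z_\theta|^2$ is an entry of $M^{jm}\mathbf 1$, where
$$M(o,o')=\sum_ab(a|o)\frac{|P_\theta(o'|o,a)|^2}{P_0(o'|o,a)}.$$
This nonnegative matrix has row sums $1+\varrho^2\chi(o)$. Expanding the square gives
$$\sum_{o'\ne0}M(o,o')\le1-P_0^b(0|o)+2SK\varrho\delta+\varrho^2\chi(o).$$
For small $\delta$, the right side is at most $K_1\sqrt\delta$ when $o=0$, and at most $1-\beta/4$ otherwise.

Put $s=4K\varrho^2\delta/\beta\le1$ and $h(o)=1+s\mathbb 1(o\ne0)$. For $o\ne0$,
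$$Mh(o)\le1+K\varrho^2\delta+s(1-\beta/4)=h(o).$$
At state $0$,
$$Mh(0)\le1+K\varrho^2\delta^{3/2}+sK_1\sqrt\delta\le1+K'\varrho^2\delta^{3/2}.$$
It follows that $\mathbb E_0|Z_\theta|^2\le\Lambda^2$, where $\Lambda=\sqrt2\exp(K'\varrho^2\delta^{3/2}m)$.

By Cauchy's formula, the coefficient of $\theta^l$ in $Z_\theta$ has $L^1$ norm at most $\Lambda\varrho^{-l}$. The first $k$ moments of the priors agree. The two mixtures are therefore within
$$\Lambda\sum_{l>k}\varrho^{-l}\le\Lambda\varrho^{-k}\le1/(2n)$$
in total variation. The remaining transitions use a common kernel and cannot increase this distance. Apply Lemma 3. ∎

In the next two proofs, every row $P_0(\cdot|o,a)$ with $a\ne\pi(o)$ puts mass $\sqrt\delta$ on each nonzero state and the rest on $0$. These rows contribute $O(\delta^{3/2})$ to $\chi$, and they ensure the last inequality in (B.1).

We also use the following observation in all three parts. If $L\le H\log n$ and $n\ge H^2$, then $\sqrt{L/n}\le n^{-1/4}\sqrt{\log n}$. For large $H_0$, this is negligible relative to each claimed lower bound.

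### B.4 Proof of Theorem 4(i)

Choose $\Delta\in\mathcal L$ such that $D=\Delta^\pi$ has unequal rows. Normalize it so that $\Delta(\cdot|0,\pi(0))=0$ and its entries are bounded by one. Take $\mathsf P$ from Lemma 4 with $\Psi=(I-\mathsf P)^{-1}$. Choose $\lambda$ so that $G=\lambda(\mathsf P-I)$ has off-diagonal entries at least $2$.

Put $\delta=1/H$ and $P_0^\pi=I+\delta G$. For large $H$, all entries of $P_\theta$ are at least $1/H$. The target action contributes nothing to $\chi(0)$ and $O(\delta)$ to the other $\chi(o)$. Hence (B.1) holds.

The stationary law $\mu_\theta$ solves $\mu_\theta(G+\theta D)=0$. It is rational in $\theta$ and does not depend on $H$. Near zero,
$$\mu_\theta=\mu+\sum_{k\ge0}(\theta/\lambda)^{k+1}v_k\Psi.$$
Every coefficient is nonzero, so some coordinate $F$ is not a polynomial. Let $o_*$ index that coordinate.

Write $F=p/q$ in lowest terms, and let $z$ be a root of $q$. For any polynomial $h$ of degree at most $k$, the polynomial $p-qh$ takes the value $p(z)\ne0$ at $z$. By (F2), $E_k(F)\ge e^{-c_1k}$ for all $k\ge1$, with $c_1$ independent of $H$.

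Choose
$$\varrho=H^{1/4},\qquad k=\lceil16\log n/\log H\rceil,\qquad m=\lceil(c_1+5)Hk\rceil.$$
The exponential in (B.2) is $e^{O(k)}\le H^{k/8}$ for large $H$. Since $H^{k/8}\ge n^2\ge3n$, condition (B.2) holds. Also, $\gamma^m\le E_k(F)/100$ and $3m\le H\log n$. Lemma 5 gives $\mathfrak R\ge cn^{-17c_1/\log H}$. The factor $c$ can be absorbed into the exponent because $\log n/\log H\ge2$. ∎

### B.5 Proof of Theorem 4(ii)

Put $\psi(o)=\phi(o,\pi(o))$. After relabeling states and applying an affine transformation to $\phi$, we have $\psi(0)=0$ and $\psi(1)=1$. Let $\Delta=\phi\otimes(e_0-e_1)$ and $\delta=c_0H^{-1/2}$, with $c_0$ chosen below. Define the rows of $P_0^\pi$ as follows.

- Every row puts mass $1/H$ on each state $o'\ge2$.
- State $0$ moves to $1$ with probability $1/H$, and its remaining mass stays at $0$.
- State $1$ moves to $0$ with probability $1/H+\delta$, and its remaining mass stays at $1$.
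- Each state $o\ge2$ moves to $1$ with probability $\sqrt\delta$, and its remaining mass goes to $0$.

For large $H$, the entries of $P_\theta$ are at least $1/H$, and (B.1) holds with $K$ independent of $c_0$. Each state $o\ge2$ has stationary mass $1/H$. Balancing the flows at $o_*=1$ gives
$$F(\theta)=\frac{1-(S-2)/H+\sum_{o\ge2}\{\sqrt\delta-\theta\delta\psi(o)\}}{S+\delta H(1+\theta)}.$$
The pole is at $-a$, where $a=1+S/(\delta H)\le2$. The numerator there is at least $1/2$. By (F3) and $\operatorname{arccosh}(1+x)\le\sqrt{2x}$,
$$E_k(F)\ge\frac{e^{-k\tau}}{6S},\qquad\tau=\sqrt{\frac{2S}{\delta H}}=\sqrt{2S/c_0}\;H^{-1/4}.$$

Choose $\varrho=e$, $k=\lceil4\log n+1/\tau\rceil$ and $m=\lceil AHk\tau\rceil$, where $A=1+\log(600S)$. Since $k\tau\ge1$, we have $\gamma^m\le E_k(F)/100$. Moreover,
$$K'\varrho^2\delta^{3/2}m\le2K'e^2A\sqrt{2S}\,c_0k\le k/2$$
for small $c_0$. Since $e^{k/2}\ge n^2$, condition (B.2) holds. For large $H$, we also have $3m\le H\log n$. Lemma 5 gives $\mathfrak R\ge cn^{-4\tau}$. ∎

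### B.6 Proof of Theorem 4(iii)

*Upper bound.* Use the partial-history estimator of Hu and Wager (2023). It averages $\rho_{i,t-k}\cdots\rho_{i,t}R_{i,t}$, omitting factors before time one. Its bias is at most $\gamma^k$. By Lemma 1, its standard deviation is at most $\beta^{-k-1}\sqrt{(2k+5H)/n}$. Taking $k=\lfloor\log n/(8\log(1/\beta))\rfloor$ and using $n\ge H^2$ gives $\mathfrak R\le Cn^{-c/H}$.

*Construction.* Normalize the feature so that $\phi(0,\cdot)=0$ and $\psi(1)=1$. Define an auxiliary kernel $P_*$ as follows. State $0$ is absorbing under every action. The row $(1,\pi(1))$ puts mass $1/H$ on each state other than $1$. All other rows are uniform. With $q=\sum_{o\ne0}(e_o-e_0)$ and a small constant $c_0$, put
$$\bar P=P_*+H^{-1}(1-\phi)\otimes q,\qquad P'=P_*+c_0(1-\phi)\otimes q,\qquad P''=\bar P+c_0\,\phi\otimes(e_0-e_1).$$
Choose $c_0$ so that the initially uniform rows keep all entries at least $1/(2S)$. For large $H$, these three kernels have entries at least $1/H$, and their differences lie in $\mathcal L$.

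The kernel $P_*$ is not admissible, but $P_*=(1+a)\bar P-aP'$ with $a=1/(c_0H-1)$. Writing $[\cdot]$ for a point mass, define a signed measure on words by
$$\sigma=\big((1+a)[\bar P]-a[P']\big)^{\otimes k}\otimes\big([\bar P]-[P'']\big)\otimes[\bar P]^{\otimes m}.$$
Its positive and negative parts each have mass $Z=(1+2a)^k$. Normalize them to obtain $\Pi_\pm$. By multilinearity, $Z$ times the difference between their path laws equals the difference between two deterministic sequences of kernels. Both sequences begin with $k$ copies of $P_*$ and end with $m$ copies of $\bar P$. The middle kernel is $\bar P$ in one and $P''$ in the other.

*Indistinguishability.* Under $b$ and $P_*$, the chain is absorbed at $0$ with probability at least $\beta/S$ at each step. The kernels $\bar P$ and $P''$ agree at state $0$. The total variation distance is therefore at most $(1-\beta/S)^k$. This is at most $1/(2n)$ for $k=\lceil(S/\beta)\log(2n)\rceil$.

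*Separation.* Take $o_*=1$. For a distribution on $\mathcal O$, let $u$ be its mass at $1$ and $v$ its mass on the states $o\ge2$. The balance equations for $\bar\mu$ give $u\ge1/S$ and $v\le S^2/H$. One step of $P_*^\pi$ gives
$$u'\ge(1-S/H)u,\qquad v'\le(S/H)u+(1-2/S)v.$$
For $H\ge S^2$, these inequalities preserve the relation $v\le(S^3/H)u$. Hence, for large $H$, the law $\mu'=\bar\mu(P_*^\pi)^k$ satisfies
$$\mu'\psi\ge(1-S/H)^k/(2S).$$

After the middle kernel, the two laws differ by $c_0(\mu'\psi)(e_1-e_0)$. Let $\tau_1$ be the hitting time of state $1$ under $\bar P^\pi$. The fundamental-matrix identity (Kemeny and Snell, 1960) gives
$$\sum_{j\ge0}\{(\bar P^\pi)^j(1,1)-(\bar P^\pi)^j(0,1)\}=\bar\mu(1)\,\mathbb E(\tau_1\mid\text{start at }0)\ge H/S^2.$$
The terms with $j\ge m$ sum to at most $H\gamma^m$ in absolute value.

Put $y=1+k/H$ and $m=\lceil AHy\rceil$ for a large constant $A$. Then $L\le(A+2)Hy$ and $\gamma^m\le e^{-Ay}$. Dividing the total reward difference by $ZL$ gives
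$$\epsilon\ge\frac{c_0H(1-S/H)^k}{4S^3ZL}\ge\frac{c'}{A+2}e^{-C'y},$$
where $c'$ and $C'$ do not depend on $A$. Choose $A$ so that $\gamma^m\le\epsilon/16$. For large $H$, we have $L\le H\log n$, and Lemma 3 gives $\mathfrak R\ge cn^{-C/H}$. ∎
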